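# An $O(\log^3(nk))$-competitive algorithm for $k$-Server with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the knapsack server problem, $k$ servers move in an $n$-point metric space in which every point has a size. Each request names a point to which a server must be brought, and the sizes of the servers' positions may never sum to more than a given capacity. The cost is the distance traveled. Equal sizes give the $k$-server problem, and star metrics give generalized caching.

We show that a randomized $O(\log^2 n\log(nk))$-competitive algorithm exists for every metric and all sizes, against an oblivious adversary and without extra capacity. If the sizes are integers, and the sizes, the aspect ratio and $k$ are polynomial in $n$, the ratio is $O(\log^2 n\log\log n)$. This is within a factor $O(\log\log n)$ of the lower bound known for the $k$-server problem. No bound on the running time is claimed. We also show that with two knapsack constraints and unrestricted sizes the ratio is $\Omega(k)$, already on a uniform metric with $O(k^2)$ points.

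**Key words:** $k$-server problem, generalized caching, knapsack cover inequalities, online rounding

## 1 INTRODUCTION

The paging problem has two classical extensions. In the *$k$-server problem* the cache slots are servers in a metric space, so the cost of replacing one page by another depends on both pages. All pages still occupy the same space. In *generalized caching* pages have different sizes, but the cost of loading a page does not depend on what it replaces.

We consider the problem that has both features, and call it the *knapsack server problem*. We are given a metric space with $n\ge2$ points, a size $w_p\ge0$ for each point $p$, and a capacity $B$. A *configuration* is a multiset of $k$ points, the positions of the servers. It is *valid* if its sizes, counted with multiplicity, sum to at most $B$. The initial configuration is valid. At time $t$ a point $r_t$ is requested, and the algorithm has to move to a valid configuration containing $r_t$ (we assume that one exists). It pays the total distance moved.

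With equal sizes this is the $k$-server problem. Generalized caching with cache size $k$ and page sizes at least 1 is the case of a star whose center has size 0, with each page at distance half its fetching cost from the center. Other metrics describe caches in which a stored object can be converted into a related one more cheaply than that one can be fetched. They also describe mobile resources whose locations draw on a common budget. To make room, an algorithm may have to move servers that are far from the request.

We study the *online* version, in which future requests are unknown. A randomized algorithm is $c$-competitive if on every fixed request sequence its expected cost is at most $c$ times the optimum, plus a constant independent of the sequence.

| | uniform sizes | arbitrary sizes |
|---|---|---|
| caching (stars) | $\Theta(\log k)$ [3, 11] | $\Theta(\log k)$ [1] |
| arbitrary metrics | $O(\log^2k)$ [14]; $\Omega(\log^2k)$ for $n=k+1$ [6] | $O(k^2\log^2n)$ via [7]; $\boldsymbol{O(\log^2n\log(nk))}$ |

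*Table 1. Randomized competitive ratios. The bound in bold is proved here.*

### 1.1 Related Work

Fiat et al. [11] show that the randomized competitive ratio of paging is $\Theta(\log k)$. Bansal, Buchbinder, and Naor extend the upper bound to weighted paging [3]. Using the knapsack cover inequalities of Carr et al. [9], they obtain $O(\log^2k)$ for generalized caching [4]. Adamaszek, Czumaj, Englert, and Räcke [1] round the same relaxation with constant loss, which gives the optimal $O(\log k)$.

The $k$-server problem is due to Manasse, McGeoch, and Sleator [13]. Bansal, Buchbinder, Mądry, and Naor [2] give the first ratio polylogarithmic in $n$ and $k$, and Bubeck et al. [8] improve it to $O(\log^2k\log n)$. Bubeck, Coester, and Rabani [6] prove a lower bound of $\Omega(\log^2k)$ on $k+1$ points, which a recent preprint of OpenAI [14] matches. That preprint, like the work of Kesselheim et al. [12], applies the minimax theorem and then follows the posterior distribution of an optimal solution.

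We are not aware of earlier work that combines sizes with a general metric. The only bound we know comes from viewing the problem as a metrical task system with at most $n^k$ states, for which [7] gives $O(k^2\log^2n)$.

### 1.2 Results and Techniques

Let $\Phi$ be the ratio between the largest and the smallest positive distance.

**Theorem 1.1.** *For every $n$-point metric and all sizes, the knapsack server problem has a randomized $O(\log^2n\log(nk))$-competitive algorithm. If the sizes are integers in $[0,W]$, where $W\ge1$, its ratio is also*
$$O\big(\log n\cdot\log(nk)\cdot\log\log(4\Phi W)\big).$$

**Theorem 1.2.** *Suppose that every point has two sizes, of unrestricted magnitude, and that each has its own capacity. For infinitely many $k$ there is an instance on a uniform metric with $O(k^2)$ points on which every randomized algorithm has ratio $\Omega(k)$.*

Theorem 1.1 is an existence result. Its bound depends on $n$, so it does not recover the bounds of [1] and [14] in their special cases.

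We embed the metric in a tree and park idle servers on the smallest point of a subtree. The capacity then becomes one knapsack constraint on the numbers of servers assigned to the subtrees. Section 2 computes fractional values for these numbers. Its method is that of the allocation theorem in [14]: convex functions of posterior rank probabilities, slowly changing proportions, and a separate rule for a dominant child. We need an upper bound on every value, which that theorem does not state, so we give a full proof.

The main contribution is the rounding in Section 3. In caching, any set of pages can be evicted. Here, a subtree that gives up a server must take it from one of its own subtrees, and so on downwards. Rounding each level separately for the knapsack constraint would therefore lose a factor equal to the depth.

We instead remove servers along random downward paths, generated by a Poisson process and a memoryless walk. A cut argument shows that these paths free enough space with constant probability, whatever the correlations in the optimal solution. A few independent copies make failure rare. A repair step then removes it altogether, and its decisions at one level never depend on the cheaper levels below. From [1] we take size classes, balanced samples, and the idea of taking a union of separately maintained evictions.

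## 2 THE FRACTIONAL SOLUTION

By Fakcharoenphol, Rao, and Talwar [10], there is a finitely supported distribution over rooted trees whose leaves are the points, such that tree distances are at least the original ones and at most $O(\log n)$ times larger in expectation. All leaves have depth $h=O(\log 2\Phi)$. The edge above a vertex $u$ of depth $l$ has length $\ell_u=\ell(l)$, where $\ell(l+1)=\ell(l)/10$. Validity does not depend on distances, so at the loss of a factor $O(\log n)$ we work on one such tree.

Let $w_u$ be the smallest size of a leaf below $u$. The *gain* of a non-root vertex is $g_u:=w_u-w_{\mathrm{parent}(u)}\ge0$. Every internal vertex has a child of gain 0, so fewer than $n$ vertices have positive gain. We partition these into *groups* according to their depth and the value $\lfloor\log_2g_u\rfloor$. Let $P$ be the number of groups. Then $P<n$, and $P\le h(1+\log_2W)$ for integer sizes in $[0,W]$.

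Set $B':=B-kw_{\mathrm{root}}$. A *plan* for time $t$ is an integer vector $A$ with
$$A_{\mathrm{root}}=k,\qquad A_u\ge0,\qquad \sum_{i\text{ child of }v}A_i\le A_v,\qquad A_{r_t}\ge1, \tag{1}$$
$$\sum_u g_uA_u\le B'. \tag{2}$$
To realize a plan, place $A_v-\sum_iA_i$ servers on a fixed smallest leaf below $v$, for every vertex $v$. The total size is $kw_{\mathrm{root}}+\sum_ug_uA_u$, so the configuration is valid and serves $r_t$. Since edge lengths decrease geometrically, moving between plans $A$ and $A'$ costs $O(\sum_u\ell_u|A_u-A'_u|)$.

It suffices to treat a *known distribution* over request sequences of a fixed length, provided that the additive constant depends on neither the distribution nor the length. Indeed, the minimax theorem for the finite game with payoff $\mathrm{cost}-c\cdot\mathrm{OPT}$ then gives one randomized algorithm for all sequences of that length. It also handles shorter sequences, which can be padded by repeating the last request. Along a subsequence of lengths, the transition probabilities converge for each of the countably many histories. The limit algorithm is $c$-competitive.

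Fix such a distribution, and an optimal solution for every sequence. Let $X_u(t)$ be the number of its servers below $u$ at time $t$. Then $X$ satisfies (1) and (2), and $X_v=\sum_iX_i$ at internal vertices. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the first $t$ requests. A process is *adapted* if its value at time $t$ depends only on these requests. For $1\le j\le k$ define
$$x_{uj}(t):=\Pr\nolimits_t[X_u(t)<j],\qquad L_\gamma(X_u):=\sum_j(1-\gamma x_{uj})^+ .$$

For a process $Y$ let $\Delta Y_t:=Y_t-Y_{t-1}$. Its *movement* and its *drift* are
$$\operatorname{mov}(Y):=\mathbb E\sum_t|\Delta Y_t|,\qquad \operatorname{dr}(Y):=\mathbb E\sum_t|\mathbb E_{t-1}\Delta Y_t| .$$
For a process indexed by the non-root vertices let $\|Y\|:=\sum_u\ell_u\operatorname{mov}(Y_u)$. Then $\|X\|\le\mathbb E[\mathrm{OPT}]$ and $\sum_j\operatorname{dr}(x_{uj})\le\operatorname{mov}(X_u)$. The symbol $\lesssim$ hides an absolute constant factor and an additive constant independent of the distribution and the length.

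**Theorem 2.1.** *Let $\gamma:=10^6$ and $\delta:=1/n^2$. There is an adapted real vector $a$ that always satisfies (1) and $a_u\le L_\gamma(X_u)+\delta$ for all $u$, and for which $\|a\|\lesssim\log(nk)\,\|X\|$.*

### 2.1 Tracking Posterior Quantities

Posterior probabilities have small drift but may have large movement. The next two lemmas provide lazy estimates of them.

**Lemma 2.2.** *Let $x\in[0,1]$ and $\hat x$ be adapted, with $\hat x_0=x_0$ and $\hat x_t\in\{\hat x_{t-1},x_t\}$. Then $\mathbb E\sum_t(\Delta\hat x_t)^2\le1+2\operatorname{dr}(x)$.*

*Proof.* We have $(\Delta\hat x_t)^2=(x_t-\hat x_{t-1})^2-(x_t-\hat x_t)^2$. Shifting the index of the second term gives
$$\sum_t(\Delta\hat x_t)^2\le\sum_t\big[(x_t-\hat x_{t-1})^2-(x_{t-1}-\hat x_{t-1})^2\big]\le1-2\sum_t\hat x_{t-1}\Delta x_t .$$
Take expectations. □

**Lemma 2.3.** *Let $U,Z$ be adapted, with $0\le U\le2Z$ and $Z$ bounded independently of the distribution and the length. Let $\varepsilon,\mu\in(0,1]$. There is an adapted $p\in[0,2]$, starting from 0 and updated only when $Z>0$, with*
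$$\frac{U}{(1+\varepsilon)^2}-2\varepsilon\mu Z\le pZ\le U,$$
$$\varepsilon\,\mathbb E\sum_tZ_t|\Delta p_t|\lesssim\ln(1+2/\mu)\operatorname{dr}(U)+\mathbb E\sum_tp_{t-1}|\mathbb E_{t-1}\Delta Z_t| .$$

*Proof.* In each step move $p$ to the nearest point of the interval
$$\{p\ge0:\ (U+\mu Z)/(1+\varepsilon)^2\le(p+\mu)Z\le U+\mu Z\}.$$
This gives the first claim. For the second, consider the bounded potential
$$\Psi_t(p):=pZ_t-\frac{U_t+\mu Z_t}{1+\varepsilon}\ln(1+p/\mu).$$
Its derivative is at most $-\varepsilon Z_t$ below the interval and at least $\varepsilon Z_t/2$ above it. The move therefore lowers $\Psi_t$ by at least $\varepsilon Z_t|\Delta p_t|/2$.

The difference $\Psi_t(p_{t-1})-\Psi_{t-1}(p_{t-1})$ is linear in $\Delta Z_t$ and $\Delta U_t$, with coefficients known at time $t-1$. The first coefficient lies in $[0,p_{t-1}]$, and the second has absolute value at most $\ln(1+2/\mu)$. Take expectations and sum over $t$. □

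### 2.2 Splitting the Servers Among the Children

We now prove Theorem 2.1. Let
$$\varphi(y):=\int_{1/2}^{3/2}(b-y)^+\,db,\qquad \rho_\Gamma(X_u):=\sum_j\varphi(\Gamma x_{uj}).$$
The function $\varphi$ equals $1-y$ on $[0,\frac12]$, equals $(\frac32-y)^2/2$ on $[\frac12,\frac32]$, and vanishes afterwards. It is convex, and both $\varphi$ and $\sqrt\varphi$ are 1-Lipschitz. It is also log-concave, so $\varphi(y+f)\le(1-f)\varphi(y)$ for $0\le f\le\frac12$.

For $\gamma'\ge1$, the value $L_{\gamma'}(X_u)$ is the mean of $X_u$ over the lowest $1/\gamma'$ fraction of its posterior distribution. Equivalently, it is the minimum of $\mathbb E_t[\xi X_u]$ over all $0\le\xi\le\gamma'$ with $\mathbb E_t\xi=1$. Hence $L_{\gamma'}$ is superadditive. So is $\rho_\Gamma=\int_{1/2}^{3/2} bL_{\Gamma/b}\,db$, for $\Gamma\ge\frac32$.

**Caps.** Apply Lemma 2.3 with $U=x_{uj}$, $Z=1$, $\varepsilon=1$ and $\mu=\delta/(8\gamma k)$. We obtain $x_{uj}/4-2\mu\le p_{uj}\le x_{uj}$. Set $C_u:=\sum_j(1-4\gamma p_{uj})^+$. Since $\varphi(y)\le(1-2y/3)^+$,
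$$\rho_{6\gamma}(X_u)\le C_u\le L_\gamma(X_u)+\delta,\qquad \operatorname{mov}(C_u)\lesssim\log(nk)\operatorname{mov}(X_u).$$

**The invariant.** From now on let $\varepsilon:=1/(100\log_2n)$. For a child $i$ of $v$, let $\theta_i$ be the fraction of the leaves below $v$ that lie below $i$, and set $\varepsilon_i:=\varepsilon\log_2(1/\theta_i)$. Define $\Gamma_{\mathrm{root}}:=6\gamma$ and $\Gamma_i:=(1+64\varepsilon_i)\Gamma_v$. The $\varepsilon_i$ on a root-to-leaf path sum to $1/100$, so $6\gamma\le\Gamma_u\le12\gamma$.

Starting from $a_{\mathrm{root}}=k$, we construct $a$ downwards so that $a_u\ge\rho_{\Gamma_u}(X_u)$. This implies $a_u\ge0$. It also implies $a_{r_t}\ge1$, because $x_{r_t,1}=0$. Fix a vertex $v$, write $\Gamma=\Gamma_v$, and number its children $0,1,\dots$ so that $\theta_0$ is largest. Then $\varepsilon_i\ge\varepsilon$ for $i\ge1$.

**Low and high indices.** Label each pair $(i,j)$ *low* or *high*. Low requires $\Gamma x_{ij}\le\frac14$, and high requires $\Gamma x_{ij}\ge\frac18$. A label changes only when it must. Let $c_i$ be the number of low indices of child $i$, and let
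$$T_i:=\sum_{j\text{ low}}\Gamma x_{ij},\qquad H_i:=\sum_{j\text{ high}}\varphi(\Gamma x_{ij}).$$
Then $\rho_\Gamma(X_i)=c_i+H_i-T_i$. For $0\le f\le\frac18$, the properties of $\varphi$ give
$$\rho_{(1+8f)\Gamma}(X_i)\le c_i+(1-f)H_i-(1+f)T_i. \tag{3}$$

**Claim 2.4.** *Each of $\operatorname{mov}(c_i)$, $\operatorname{dr}(T_i)$ and $\operatorname{dr}(H_i)$ is $\lesssim\operatorname{mov}(X_i)$. Moreover, there is an adapted $\hat H_i\in[(1-\varepsilon)H_i,H_i]$ with $\operatorname{mov}(\hat H_i)\lesssim\operatorname{mov}(X_i)/\varepsilon$.*

*Proof.* Fix $j$ and write $x=x_{ij}$. Between two changes of its label, $x$ moves by at least $1/(8\Gamma)$. By Lemma 2.2, the expected number of changes is $\lesssim\operatorname{dr}(x)$.

By Jensen's inequality, $\mathbb E_{t-1}\Delta\varphi(\Gamma x_t)\ge-\Gamma|\mathbb E_{t-1}\Delta x_t|$. The expectations of the left sides sum to at most 1, so $\operatorname{dr}(\varphi(\Gamma x))\lesssim\operatorname{dr}(x)$. Each change of label adds $O(1)$ to the drifts of $T_i$ and $H_i$. Summing over $j$ proves the first statement.

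For the second, keep an estimate $\hat x$. Reset it to $x$ whenever one of $\varphi(\Gamma\hat x)$ and $\varphi(\Gamma x)$ exceeds $1+\varepsilon/2$ times the other. Since $\sqrt\varphi$ is Lipschitz, a reset changes $\varphi(\Gamma\hat x)$ by $O((\Delta\hat x)^2/\varepsilon)$. Let $\hat H_i$ be the sum of $\varphi(\Gamma\hat x)/(1+\varepsilon/2)$ over the high indices, and apply Lemma 2.2. □

**The split.** Let $T:=\sum_{i\ge1}T_i$ and $Z:=H_0+T_0+T$. For $i\ge1$, obtain $p_i$ from Lemma 2.3 with this $Z$, the parameters $\varepsilon_i$ and $\mu_i:=\theta_i^2/2$, and
$$U_i:=(1+4\varepsilon)(1+\varepsilon_i)^2T_i\le(1+8\varepsilon_i)T_i .$$
Note that $\sum_ip_i\le2$ at all times. Define
$$e:=c_0+\sum_{i\ge1}(c_i+\hat H_i)-a_v,\qquad \lambda:=(e+2\hat H_0)^+,$$
$$\tilde a_i:=c_i+\hat H_i-\lambda p_i\quad(i\ge1),\qquad \tilde a_0:=a_v-\sum_{i\ge1}\tilde a_i .$$
Finally set $a_i:=\min\{\tilde a_i,C_i\}$ for every child. Clearly $\sum_ia_i\le a_v$.

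By (3) and the lower bound on $C_i$, the invariant follows once we show
$$\tilde a_i\ge c_i+(1-8\varepsilon_i)H_i-(1+8\varepsilon_i)T_i .$$
Superadditivity gives $a_v\ge\sum_i(c_i+H_i-T_i)$. Hence $\lambda^*:=e+2H_0\le Z$, and $\lambda\le Z$. Thus $\lambda p_i\le U_i$, which settles the case $i\ge1$.

For child 0 we have $\tilde a_0=c_0-e+\lambda\sum_ip_i$, so we may assume $e>-H_0$. Then $\lambda^*>H_0$ and $\lambda\ge(1-2\varepsilon)\lambda^*$. Put $F:=\sum_{i\ge1}2\varepsilon_i\mu_i$, and note that $F\le\varepsilon(1-\theta_0)\le\min\{\varepsilon,\varepsilon_0\}$. Lemma 2.3 gives $Z\sum_ip_i\ge(1+4\varepsilon)T-FZ$, and therefore
$$\lambda\sum_ip_i\ \ge\ \frac{\lambda^*}{Z}\big((1+\varepsilon)T-FZ\big)\ \ge\ \frac{\lambda^*}{Z}\big(Z-(1+F)(H_0+T_0)\big)\ \ge\ \lambda^*-(1+F)(H_0+T_0).$$
So $\tilde a_0\ge c_0+(1-F)H_0-(1+F)T_0$, as required.

**Movement.** We have $\sum_i|\Delta(\lambda p_i)|\le Z_t\sum_i|\Delta p_i|+2|\Delta\lambda|$. Also $\ln(1+2/\mu_i)/\varepsilon_i=O(1/\varepsilon)$ and $\sum_ip_i/\varepsilon_i\le2/\varepsilon$. Lemma 2.3 and Claim 2.4 now give
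$$\mathbb E\sum_tZ_t\sum_i|\Delta p_i|\lesssim\frac1\varepsilon\sum_{i\ge0}\operatorname{mov}(X_i).$$
A change of $a_v$ enters the children $i\ge1$ with total coefficient at most 2, and child 0 with coefficient at most 3. Including the caps, and up to an additive constant,
$$\sum_i\operatorname{mov}(a_i)\le5\operatorname{mov}(a_v)+O(\log(nk))\sum_i\operatorname{mov}(X_i).$$
Multiply by the length of the edges below $v$ and sum over $v$. The first terms on the right contribute at most $\|a\|/2$. This proves Theorem 2.1. □

## 3 THE ONLINE ALGORITHM

This section turns the fractional solution into plans.

**Theorem 3.1.** *There is a randomized online procedure that, given the vector $a$ of Theorem 2.1, maintains a plan $A$ with $\|A\|=O(\log(P+2))\,\|a\|$.*

Together with Theorem 2.1, the tree embedding and the two bounds on $P$, this proves Theorem 1.1.

We use the following form of the balanced distributions of [1, Section 3.2.1].

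**Lemma 3.2.** *For a vector $y$ with entries in $[0,1]$ that changes online, one can maintain a random set, called a* balanced sample*, that contains each $i$ with probability $y_i$ and has size $\lfloor\sum y_i\rfloor$ or $\lceil\sum y_i\rceil$. The expected number of changes in a step is at most $3\sum_i|\Delta y_i|$.*

*Proof.* Change one coordinate at a time, in pieces during which the sum stays in an interval $[q,q+1]$ with integer $q$. To raise $y_i$ by $\tau$, add $i$ on probability mass $\tau$ of the outcomes that lack it. At most mass $\tau$ now has size $q+2$. At least as much mass has size $q$, because the mean is at most $q+1$. Pair such outcomes, and move an element from the larger set to the smaller one. Decreases are symmetric. □

**References and tokens.** Each vertex keeps an integer $m_u$. Initially, and whenever $|m_u-a_u|\ge2/3$, it is set to an integer nearest to $a_u$. Let
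$$z_u:=(m_u-a_u)^+<2/3,\qquad Z_v:=\sum_{i\text{ child of }v}z_i .$$
An internal vertex $v$ is *tight* if $\sum_im_i=m_v$. In that case $z_v\le Z_v$ by (1).

The algorithm lowers $m$ along the paths of *tokens*. A token starts at a vertex with $z_u>0$ and walks downwards. At a tight vertex $v$ with $Z_v>0$, it moves to child $i$ with probability $\kappa_v(i):=z_i/Z_v$. At every other vertex it stops, and we set $\kappa_v:=0$. Different tokens walk independently. For a child $i$ of $v$ let
$$s_i:=z_i-z_v\kappa_v(i)\ge0 .$$
If an expected number $s_u$ of tokens starts at every $u$, then an expected number $z_u$ visits every $u$.

**Three kinds of families.** Let $J:=\lceil20\ln(P+2)\rceil$, and let $\operatorname{clip}(y):=\min\{1,y^+\}$.

1. The *base family*. For every internal vertex, take a balanced sample of its children with probabilities $\min\{1,3s_i\}$. A token starts at each sampled child.

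2. Independent *Poisson families* $0,1,\dots,J$. In each, the numbers of tokens starting at the vertices $u$ are independent Poisson variables with means $s_u$.

3. The *repair family*. For every group $G$, of depth $l$ say, take a balanced sample of $G$ with probabilities
$$y_u:=\min\{1,\ 8P\,\alpha_l\,\eta_G\,z_u\}.$$
A token starts at each sampled vertex.

The multipliers $\alpha_l$ and $\eta_G$ measure how unlucky the Poisson families are. Let $V_l$ be the total gain of the distinct vertices of depth at most $l$ that one Poisson family visits. Let $V_l^c$ be its value in family $c$. Let $b_l$ be the probability that a fresh sample of $V_l$ exceeds $\max_{1\le c\le J}V_l^c$. Let $N_G$ be the number of vertices of $G$ visited by family 0, and let $z(G):=\sum_{u\in G}z_u$. Then
$$\alpha_l:=\operatorname{clip}(4b_l-1),\qquad \eta_G:=\operatorname{clip}\big(2-8N_G/z(G)\big),$$
with $\eta_G:=0$ if $z(G)=0$.

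```
Procedure 1  serve(t)
  compute a(t), and update m, z and s
  update the base family and the Poisson families
  compute α and η, and update the repair family
  for each vertex u do
      if some token visits u then A_u := m_u − 1 else A_u := m_u
  move the servers to realize A
```

Section 3.1 shows that $A$ is always a plan. Section 3.2 shows how to update the families cheaply.

### 3.1 Ensuring that Configurations are Valid

Fix a time $t$ and the requests so far. As before, $\Pr_t$ and $\mathbb E_t$ refer to the posterior of $X$. Plain $\Pr$ and $\mathbb E$ refer to our own random choices.

**Lemma 3.3.** *The vector $A$ satisfies (1).*

*Proof.* Tokens visit only vertices with $m_u>a_u$. Hence $A_u\ge\lfloor a_u\rfloor$ and $A_{\mathrm{root}}=k$. It remains to check the constraint at an internal vertex $v$. Let $q:=\sum_im_i-m_v$. If $q<0$, the constraint holds. If $q=0$, every token at $v$ continues to a child, and it holds again.

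Let $q\ge1$. We need $q'$ visited children, where $q'=q$ if $z_v=0$ and $q'=q+1$ otherwise. We have $Z_v\ge q+m_v-a_v$. This is at least $q-2/3$ in the first case and at least $q$ in the second. In both cases $3Z_v\ge2q'-1$.

Let $r$ be the number of children with $z_i\ge1/3$. Since $s_i=z_i<2/3$,
$$\sum_i\min\{1,3s_i\}\ \ge\ \max\{r,\ 3Z_v-r\}\ \ge\ q'.$$
So the base family alone visits $q'$ children. □

For the knapsack constraint we compare the tokens with the optimal solution. Let $Q_u$ be the number of indices $j$ with $\gamma x_{uj}\le1$, and let
$$D_u:=\mathbb E_t(Q_u-X_u)^+=\sum_{j\le Q_u}x_{uj}.$$
Then $L_\gamma(X_u)=Q_u-\gamma D_u$, and Theorem 2.1 gives
$$\gamma D_u\le(Q_u-m_u)+z_u+\delta. \tag{4}$$
Let $M_u$ be the least integer with $\Pr_t[X_u\le M_u]\ge1/2$. As $z_u+\delta<1$, we have $m_u\le Q_u\le M_u$. We call $u$ *critical* if $g_u>0$ and $m_u=M_u$.

For a set $U$ of vertices, let $\nu(U)$ be the expected number of tokens of one Poisson family that visit $U$. The following lemma is the central step. It says that wherever the optimal solution is likely to save a server, the tokens are likely to pass.

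**Lemma 3.4.** *For every set $U$ of critical vertices,*
$$\gamma\cdot\mathbb E_t\Big[\max_{u\in U}(m_u-X_u)^+\Big]\le4\nu(U)+1 ,$$
*where an empty maximum is 0.*

*Proof.* Let $f_u^-$ be the expected number of tokens that reach $u$ after visiting $U$ strictly above $u$. Set $f_u:=z_u$ for $u\in U$, and $f_u:=f_u^-$ otherwise. Then $f_i^-=f_v\kappa_v(i)$ for a child $i$ of $v$, and $\nu(U)=\sum_{u\in U}(z_u-f_u^-)$.

Call $v$ *open* if it is tight and $f_v\ge Z_v/2>0$. A child of an open vertex has $f_i^-\ge z_i/2$. Every other vertex with $z_i>0$ has $f_i^-<z_i/2$. Let $N$ consist of $U$ and the children of open vertices. An open vertex has $f_v\ge z_v/2>0$, so it belongs to $N$. Let $K$ be the set of vertices of $N$ that are not open.

*The cut $K$ is light.* An open vertex passes all of $f_v$ to its children. Therefore
$$\sum_{u\in K}f_u=\sum_{u\in N}f_u-\sum_{v\text{ open}}f_v=\sum_{\substack{u\in U\\ \text{parent open}}}(z_u-f_u^-)+\sum_{\substack{u\in U\\ \text{parent not open}}}z_u\ \le\ 2\nu(U).$$
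Since $z_u\le2f_u$ on $N$, we get $\sum_{u\in K}z_u\le4\nu(U)$.

Every $u\in N$ is the end of a downward path $u_0,\dots,u_j=u$ on which $u_0$ is the only vertex of $U$ and $u_0,\dots,u_{j-1}$ are open. For fixed $u_0$, the ends that lie in $K$ have disjoint subtrees. Hence $|K|\le n|U|\le n^2$.

*On $N$ we have $m_u=Q_u$.* This holds for $u_0$, which is critical. Suppose that $v$ is open and $\Pr_t[X_v\le m_v]\ge1/4$. Put $q:=\sum_i(Q_i-m_i)=\sum_iQ_i-m_v$. Using (4) and $Z_v\le2z_v\le2$,
$$q/4\ \le\ \mathbb E_t\Big(\sum_iQ_i-X_v\Big)^+\ \le\ \sum_iD_i\ \le\ (q+3)/\gamma .$$
This forces $q=0$. So every child $i$ of $v$ has $m_i=Q_i$ and $\Pr_t[X_i<m_i]\le(z_i+\delta)/\gamma$.

We apply this inductively along the path. Let $I$ be the set of siblings of $u_1,\dots,u_r$. If $X_{u_0}\le m_{u_0}$, and $X_i\ge m_i$ for all $i\in I$, then tightness gives $X_{u_r}\le m_{u_r}$. We have $|I|\le n$ and $\sum_{I}z_i\le2\sum_If_i^-\le2f_{u_0}\le2$. Hence
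$$\Pr\nolimits_t[X_{u_r}\le m_{u_r}]\ge1/2-3/\gamma\ge1/4,$$
and the induction continues.

*Conclusion.* Descend from $u\in U$ through open vertices until $K$ is reached. Open vertices are tight, so $m_u-X_u$ equals the sum of $m_i-X_i$ over the vertices of $K$ reached. The maximum in the statement is therefore at most $\sum_{i\in K}(m_i-X_i)^+$. By (4), its expectation is at most $\sum_{i\in K}(z_i+\delta)/\gamma\le(4\nu(U)+1)/\gamma$. □

Let $R:=\sum_ug_um_u-B'$. Constraint (2) says that the visited vertices have total gain at least $R$. We may assume $R>0$.

**Lemma 3.5.** $\Pr[V_h\ge250R]\ge3/4$.

*Proof.* Let $u$ be a non-critical vertex with $g_u>0$, so that $M_u-m_u\ge1$. Using $x_{uj}<1/2$ for $j\le M_u$, and then (4),
$$\mathbb E_t(M_u-X_u)^+\le\tfrac12(M_u-m_u)+D_u\le\tfrac23(M_u-m_u).$$
Multiply by $g_u$, sum over these vertices, and apply Markov's inequality. With posterior probability at least $1/3$, they satisfy $\sum g_u(m_u-X_u)\le0$. Since $X$ satisfies (2), on this event
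$$\sum_{u\text{ critical}}g_u(m_u-X_u)^+\ge R. \tag{5}$$

Form a random set $U$ by including each critical vertex independently with probability $\pi_u:=\min\{1,g_u/(500R)\}$. Fix an $X$ that satisfies (5), and write $d_u=(m_u-X_u)^+$. Then
$$\mathbb E\max_{u\in U}d_u\ \ge\ \frac12\sum_{j\ge1}\min\Big\{1,\sum_{u:\,d_u\ge j}\pi_u\Big\}\ \ge\ \frac12\min\Big\{1,\sum_ud_u\pi_u\Big\}\ \ge\ \frac1{1000}.$$
Lemma 3.4 now gives $\mathbb E\,\nu(U)\ge(\gamma/3000-1)/4\ge80$.

Each difference $\nu(U)-\nu(U\setminus\{u\})$ lies in $[0,1]$, and these differences sum to at most $\nu(U)$. By the Efron–Stein inequality [5], the variance of $\nu(U)$ is at most the expected sum of their squares, and hence at most $\mathbb E\,\nu(U)$. By Chebyshev's inequality, a Poisson family avoids $U$ with probability
$$\mathbb E\,e^{-\nu(U)}\le e^{-40}+4/80\le1/8 .$$
On the other hand, given any outcome with $V_h<250R$, the set $U$ avoids the visited vertices with probability at least $1/2$. So $\Pr[V_h<250R]\le1/4$. □

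**Lemma 3.6.** *The vector $A$ always satisfies (2).*

*Proof.* Consider an outcome in which the visited vertices have total gain less than $R$. Let $l_0\ge0$ be the largest depth with $\Pr[V_{l_0}\ge R]<1/2$. Every $V_l^c$ is less than $R$. So for all $l>l_0$ we have $b_l\ge1/2$ and $\alpha_l=1$.

Put $S:=200R$. By Lemma 3.5, $\Pr[V_h-V_{l_0}\ge S]\ge1/4$. A Poisson family visits $u$ with probability at most $z_u$. This yields the knapsack cover inequality
$$\sum_{u\text{ of depth}>l_0}z_u\min\{g_u,S\}\ge S/4=50R .$$

In a group with $z(G)>0$ and $\eta_G<1$, family 0 visits more than $z(G)/8$ vertices. Their gain is at least $\frac1{16}\sum_{u\in G}z_ug_u$. Such groups therefore contribute less than $16R$ to the sum. Vertices with $y_u=1$ are visited by the repair family, so they contribute less than $R$.

The remaining vertices have $y_u=8Pz_u$ and contribute at least $S/8$. Hence the remaining vertices of a single group contribute at least $S/(8P)$. Let $Y$ be the sum of their values $y_u$, and let their gains lie in $[g,2g)$. Then $Y\min\{2g,S\}\ge S$, so $Y\ge1$ and $Yg\ge S/2$. The repair family visits at least $\lfloor Y\rfloor\ge Y/2$ vertices of this group. Their gain is at least $S/4>R$, a contradiction. □

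### 3.2 Updating the Tokens Online

Fix the request sequence. Between two resets of $m_u$, the value $a_u$ moves by at least $\max\{1/6,|\Delta m_u|-1\}$. So $\|m\|$ and $\|z\|$ are $O(\|a\|)$.

Let $\tau_v(t)$ be the total variation distance between the laws of a token's step at $v$, including stopping, at times $t-1$ and $t$. We claim that
$$z_v(t-1)\,\tau_v(t)\le|\Delta m_v|+\sum_i|\Delta m_i|+2\sum_i|\Delta z_i|. \tag{6}$$
If $v$ becomes tight or ceases to be tight, the right side is at least 1. If $v$ is tight at both times, use $z_v\le Z_v$ and the following fact: for nonnegative vectors $\zeta,\zeta'$ with positive sums $Z,Z'$,
$$Z\sum_i|\zeta_i/Z-\zeta'_i/Z'|\le2\sum_i|\zeta_i-\zeta'_i|. \tag{7}$$
The other cases are immediate. From (6) we also get $\|s\|=O(\|a\|)$.

**Lemma 3.7.** *Consider a family in which $\sigma_u(t)$ tokens start at $u$, where $\sigma$ is independent of the family's walks. Suppose that the expected number of tokens at every $v$ is always at most $\beta z_v$. The walks can be maintained so that the indicator vector $\chi$ of the visited vertices has $\|\chi\|=O(\|\sigma\|+\beta\|a\|)$.*

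*Proof.* Number the potential tokens at $u$, and let the first $\sigma_u(t)$ of them be present. Give each potential token an independent pointer at every vertex $v$, distributed as the step at $v$. Update the pointer by a maximal coupling, so that it changes with probability $\tau_v(t)$.

Creating or removing a token at $u$ changes $\chi$ on vertices of total length $O(\ell_u)$. Otherwise, a path changes only if a pointer at some vertex $v$ of the old path changes. This affects total length $O(\ell_i)$, where $i$ is a child of $v$. Whether a token reaches $v$ is independent of its pointer at $v$. So the expected number of such changes is at most $\beta z_v(t-1)\tau_v(t)$. Now apply (6). □

*3.2.1 Maintaining the base family and the Poisson families.* The base family has $\beta=3$, and $\|\sigma\|=O(\|s\|)$ by Lemma 3.2. For a Poisson family, let $\sigma_u(t)$ count the points of a fixed unit-rate Poisson process that lie in $[0,s_u(t)]$. Then $\beta=1$ and $\|\sigma\|=\|s\|$. Each of these $J+2$ families therefore has $\|\chi\|=O(\|a\|)$.

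*3.2.2 Maintaining the repair family.* Put $\omega:=(3/4)^J$. Call a value $y$ *poor* for depth $l$ if $\Pr[V_l>y]>1/4$. A sample of $V_l$ is poor with probability at most $3/4$. Since $\alpha_l>0$ requires all of $V_l^1,\dots,V_l^J$ to be poor, we have $\Pr[\alpha_l>0]\le\omega$.

Since $z_v\kappa_v(i)\le z_i$, the repair tokens starting at one depth contribute at most $8P\omega z_v$ expected visits to $v$. At most $P$ depths contain a group. So we may take $\beta=8P^2\omega=O(1)$.

By Lemma 3.2 it remains to bound $\|y\|$. For $u\in G$,
$$|\Delta y_u|\le8P\Big(\alpha_l(t-1)\,|\Delta(\eta_Gz_u)|+|\Delta\alpha_l|\,\eta_G(t)z_u(t)\Big). \tag{8}$$
The processes $\alpha$ and $\eta$ are independent, because they depend on different families.

For the first term, note that $\eta_Gz(G)=\min\{z(G),(2z(G)-8N_G)^+\}$. Together with (7), this gives
$$\sum_{u\in G}|\Delta(\eta_Gz_u)|=O\Big(|\Delta N_G|+\sum_{u\in G}|\Delta z_u|\Big).$$
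So the first term contributes $O(P\omega\|a\|)$ to $\|y\|$.

For the second term, observe that a token visits at most one vertex of $G$. Hence $N_G$ is a sum of independent indicators, with mean $\sum_{u\in G}(1-e^{-z_u})\in[z(G)/2,z(G)]$. Chebyshev's inequality gives
$$\mathbb E[\eta_Gz(G)]\le z(G)\Pr[N_G<z(G)/4]\le16 .$$

Let $q_l(t)$ be the probability that $V_l$ changes in step $t$ in one Poisson family. A change of $\alpha_l$ requires all $J$ values to be poor at time $t-1$, or all to be poor at time $t$. There are two cases.

- Some $V_l^c$ changes. The other $J-1$ families are independent of family $c$. So the probability that this happens and $\alpha_l$ changes is at most $2Jq_l(t)(3/4)^{J-1}$.
- No $V_l^c$ changes. Then $|\Delta b_l|\le q_l(t)$, so $|\Delta\alpha_l|\le4q_l(t)$. The change is nonzero with probability at most $2\omega$.

Thus $\mathbb E|\Delta\alpha_l|=O(J\omega\,q_l(t))$. A change of $V_l$ requires a change of $\chi$ at some depth at most $l$. Since lengths decrease geometrically, $\sum_{t,l}\ell(l)q_l(t)\le2\|\chi\|=O(\|a\|)$, where $\chi$ belongs to a Poisson family. Each depth has at most $P$ groups, so the second term of (8) contributes $O(P^2J\omega\|a\|)$.

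By the choice of $J$, both contributions are $O(\|a\|)$. Lemma 3.7 gives $\|\chi\|=O(\|a\|)$ for the repair family as well. Finally, $\|A\|$ is at most $\|m\|$ plus the sum of $\|\chi\|$ over all $J+3$ families, which is $O(J\|a\|)$. With Lemmas 3.3 and 3.6, this proves Theorem 3.1. □

## 4 TWO KNAPSACK CONSTRAINTS

The algorithm relies on each subtree having a smallest point. With two sizes per point this fails, and the constraints can encode an error-correcting code.

*Proof of Theorem 1.2.* By the Gilbert–Varshamov bound, for large $N$ there is a binary linear code of length $N$, dimension at least $N/4$ and distance at least $N/10$. Let $S_1,\dots,S_r$, with $r\le N$, be its parity checks.

The uniform metric has a block of two points $(i,0),(i,1)$ for each coordinate $i$. It also has a block of points $[j,0],\dots,[j,N]$ for each check $j$. There are $k:=N+r$ servers. We impose the following linear equations on the numbers of servers at the points.

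- Every block holds exactly one server.
- For every check $j$, the number of servers on $\{(i,1):i\in S_j\}$ equals the sum over $c$ of $2c$ times the number of servers on $[j,c]$.

The solutions correspond bijectively to the codewords.

Let $L$ be an integer larger than any possible absolute violation of one equation. Multiply the equations by distinct powers of $L$ and add them. This gives a single equivalent equation, which states that certain integers $v_p$ sum to a value $V$ over the servers' positions. Let $C:=\max_p|v_p|$. Give point $p$ the sizes $C+v_p$ and $C-v_p$, with capacities $kC+V$ and $kC-V$. The valid configurations are now exactly those of the codewords. Moving between two of them costs at least $N/10$ and at most $k\le2N$.

Fix at least $N/4$ coordinates on which the codewords take all possible patterns. A phase requests $(i,b_i)$ for these coordinates in turn, with independent uniform bits $b_i$. One codeword serves the whole phase, so the optimum pays at most $2N$ per phase. An online algorithm has to change its codeword with probability $1/2$ at each request, so it pays at least $N^2/80$ per phase in expectation. Repeating phases gives a ratio of at least $N/160=\Omega(k)$. □
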